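\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sel}{\textnormal{\texttt{Selection}}}
\newcommand{\Test}{\textnormal{\texttt{Test}}}

\title{Generalized Private Testing from a One-Step Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Lyu, Nelson, Sarl\'os and Stemmer (ITCS 2023) introduced a framework
for private selection and testing in which a test is charged only when its
answer is positive. Their main technical theorem states that the cost of $c$
positive answers grows like $\sqrt c$, however many tests are run.

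We give a short, self-contained proof. It rests on one inequality for a single
test: if the positive outcome is slightly discounted, then a moment of the
likelihood ratio is at most one. The proof needs no coin game, no simulation,
no concentration inequality and no composition theorem.

Our statement displays the usual second-order term $c\eps^2$, which the
original omits. We show that such a term is necessary, and that our bound
implies the original one, up to constants, at every choice of parameters where
the original is true.
\end{abstract}

\section{Introduction}

An analyst who runs many differentially private algorithms \cite{DMNS06} on one
dataset can bound the total privacy loss by composition \cite{DRV10}. This is
wasteful when most of the runs are tests that come out negative, or candidates
that lose to a better one. The sparse vector technique \cite{DNRRV09,HR10}
avoids the waste for threshold queries of low sensitivity. Later work
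\cite{LT19,PS22} obtained similar savings when the candidates are arbitrary
private algorithms.

Cohen, Lyu, Nelson, Sarl\'os and Stemmer \cite{CLNSS23} treat selection and
testing together with Algorithm~\ref{alg:main}. It draws a hidden \emph{pass
probability} $p$ once. After that, each requested run of a mechanism, which we
call a \emph{trial}, is carried out with probability $p$ and skipped otherwise.

\begin{algorithm}[ht]
\caption{Selection and testing, from \cite{CLNSS23}}
\label{alg:main}
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{:}{}
\KwIn{A dataset $D$ and a parameter $\gamma>0$.}
Draw $p\in(0,1]$ with density $\gamma p^{\gamma-1}$.\;
\Fn{$\Sel(\tau,k,M_1,\dots,M_k)$}{
  Form $\tau$ trials of each $M_i$. Run each on $D$ independently with
  probability $p$.\;
  Return the largest output, or $\bot$ if no trial was run.\;
}
\Fn{$\Test(H)$}{
  With probability $p$ return $H(D)\in\{\top,\bot\}$. Otherwise return $\bot$.\;
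}
\end{algorithm}

\paragraph{Meta Privacy Theorems.}
The analyst chooses calls adaptively, and the \emph{transcript} lists the calls
and their answers. The interaction is $(\xi,\delta)$-DP if, for every analyst,
the laws $P,Q$ of the transcript on any two neighboring datasets satisfy
$P(E)\le e^{\xi}Q(E)+\delta$ for all events $E$.

Throughout, $\eps>0$, the mechanism in trial $i$ is $(\eps,\delta_i)$-DP, and
$\sum_i\delta_i\le\Delta$ on every transcript. The sum is over trials, so a
mechanism passed to $\Sel$ is counted $\tau$ times. The $\delta_i$ may be
chosen adaptively. Logarithms are natural.

\begin{theorem}[Privacy of $\Sel$, with interleaved tests]\label{thm:select}
If the interaction stops once the number of $\Sel$ calls plus the number of
$\top$ answers from $\Test$ reaches $c\ge1$, then it is
$((2c+\gamma)\eps,\Delta)$-DP.
\end{theorem}

\begin{theorem}[Privacy of $\Test$]\label{thm:test}
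If the analyst calls only $\Test$, and the interaction stops at the $c$-th
answer $\top$, then it is
\begin{enumerate}
\item[(i)] $((2c+\gamma)\eps,\ \Delta)$-DP, and
\item[(ii)] $\bigl(\gamma\eps+14\,\eps\sqrt{c\log(1/\delta)}+28\,c\eps^2,\
\delta+\Delta\bigr)$-DP for every $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}

These are Theorems 1 and 2 of \cite{CLNSS23}, with one correction explained
next. The difficult part is Theorem~\ref{thm:test}(ii), and our contribution is
its proof. Both theorems are proved in full in Section~\ref{sec:proofs}.

\paragraph{The second-order term.}
In \cite{CLNSS23}, the first parameter in (ii) is printed as
$O(\gamma\eps+\eps\sqrt{c\log(1/\delta)})$, for $\delta<2^{-\sqrt c}$. Our bound
has this form whenever $c\eps^2=O(\log(1/\delta))$. That includes the usual
regime, in which the printed bound is $O(1)$. With no restriction on $\eps$,
the printed bound cannot hold.

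\begin{proposition}\label{prop:lower}
Fix $\eps,\gamma>0$ and $c\ge1$. If the interaction of Theorem~\ref{thm:test}
with $\Delta=0$ is $(\xi,\delta)$-DP, where $\xi\ge0$ and $\delta\le1/2$, then
$\xi\ge c\log\cosh(\eps/2)-\log 2$.
\end{proposition}

For example, take $\eps=1/2$, $\gamma=1$ and $\delta=2^{-\sqrt c-1}$. The
printed bound is $O(c^{3/4})$, while the true cost is $\Omega(c)$.
Appendix~\ref{app:missing} proves the proposition and deduces that the
correction loses nothing: wherever the printed bound is true,
Theorem~\ref{thm:test} implies it up to a constant factor. The proofs of the
theorems do not use the appendix.

\subsection{Relation to Prior Work}

\paragraph{Comparison with the original proof.}
Cohen et al.\ compare pass probability $p$ on one dataset with $e^{-\eps}p$ on
its neighbor. This shift gives the linear bounds quickly, and our proof of
Theorem~\ref{thm:select} is their argument in condensed form. For the $\sqrt c$
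bound they keep the shift and reduce to a one-sided coin game. They cut the
game into $c$ phases and bound the R\'enyi divergence of a phase by an
induction with a case analysis. That induction expands the exponential to
second order and weighs the excess against the probability of halting. We
borrow both ideas, but we use the \emph{same} $p$ on the two datasets and
need neither one-sidedness nor phases.

Keeping $p$ fixed also avoids a gap in their reduction. The coin game requires
the two probabilities of $\bot$ to be within a factor $e^{2\eps}$ of each
other. For the constant test $H\equiv\top$, these probabilities are $1-p$ and
$1-e^{-\eps}p$, and their ratio is unbounded as $p\to1$.

\paragraph{Comparison with target charging.}
The closest work, and the simplest earlier route to
Theorem~\ref{thm:test}(ii) that we know, is the target-charging technique of
Cohen and Lyu \cite[Lemmas 2.2 and 2.3]{CL23}. It has four steps:
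\begin{enumerate}
\item write each test as a mixture of a data-independent part and a private
part that answers $\top$ with probability at least $1/(1+e^{\eps})$;
\item simulate the interaction so that only the private parts access the data;
\item bound the hidden number of such accesses by a Chernoff bound;
\item apply the advanced composition theorem to those accesses.
\end{enumerate}
The third step adds $e^{-\Omega(c)}$ to $\delta$, and part (i) covers smaller
$\delta$. Liu et al.\ \cite{LCC26} recently recast this analysis using
stochastic domination. They retain the mixture, the tail bound and the
composition theorem. These works cover more general targets and give better
constants than ours. For the present theorem, Lemma~\ref{lem:step} and its
iteration replace all four steps, including the proof of advanced composition.

The insight that positive answers can pay for what negative answers leak, even
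without a hidden threshold, is due to this line of work and its predecessors
\cite{HR10,KMS21}. Here it appears as the second inequality in
\eqref{eq:two-facts}.

\paragraph{Other related work.}
Bounding a moment of the likelihood ratio and converting it to approximate
privacy is standard \cite{BS16,Mir17}. Feldman and Zrnic \cite{FZ21} use a
supermartingale that discounts this moment by a charge fixed \emph{before} each
answer is drawn. Our discount depends on the answer itself. Chaturvedi,
Henzinger and Upadhyay \cite{CHU26} improve the accuracy of generalized private
testing with a different mechanism.

\subsection{Intuition}

Suppose a test answers $\top$ with probability $b$. On a neighboring dataset
this probability moves by $O(\eps b)$, so the probability of $\bot$ also moves
by only $O(\eps b)$. As a result, the $\alpha$-th moment of the likelihood
ratio is $1+O(\alpha^2\eps^2 b)$. Discounting the outcome $\top$ by a factor
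$e^{-\theta}$ lowers this moment by about $\theta b$. Both effects are
proportional to $b$, so a single $\theta=O(\alpha^2\eps^2)$ brings the moment
down to $1$ for every test. Along any transcript the discount is applied at
most $c$ times.

\section{Proof of Privacy Theorems}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}

Fix neighboring datasets $D,D'$. Let $P,Q$ be the laws of the transcript on
them, and let $P_p,Q_p$ be these laws given the pass probability $p$. We may
assume that the analyst is deterministic, by conditioning on its coins and
averaging. We may also assume a finite bound on the number of calls. Indeed,
our estimates do not depend on that bound, and every event can be approximated
in $(P+Q)$-measure by events that depend on finitely many calls.

Call two distributions \emph{$\eps$-close} if
$e^{-\eps}\nu\le\mu\le e^{\eps}\nu$ as measures. The following standard
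clipping argument (compare \cite{DRV10}) disposes of the $\delta_i$.

Let the mechanism of trial $i$ have output laws $\mu$ on $D$ and $\nu$ on $D'$,
with densities $f,g$ relative to $\mu+\nu$. Clip $f$ pointwise to the interval
$[e^{-\eps}g,e^{\eps}g]$. By $(\eps,\delta_i)$-DP, this removes mass
$r\le\delta_i$ and adds mass $r'\le\delta_i$. Restore total mass $1$ by taking
a convex combination with $e^{\eps}g$ if $r>r'$, or with $e^{-\eps}g$ if
$r<r'$. The resulting law $\tilde\mu$ is $\eps$-close to $\nu$, and its total
variation distance from $\mu$ is at most $(r+r'+|r-r'|)/2\le\delta_i$.

Replace each $\mu$ by $\tilde\mu$ in the run on $D$, and couple the modified
run with the original one trial by trial. Given agreement so far, trial $i$
causes a disagreement with probability at most $\delta_i$. So $P(E)$ changes by
at most $\Delta$ for every event $E$, and $Q$ is unchanged. It therefore
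suffices to prove the theorems with $\Delta=0$, assuming only that \emph{the two
laws $\mu,\nu$ of each trial are $\eps$-close}.

\subsection{Proof of Theorem~\ref{thm:select}}

We follow \cite{CLNSS23}. Put $q=e^{-\eps}p$. For every trial, closeness gives
\begin{equation}\label{eq:shift}
q\,\nu\ \le\ p\,\mu\ \le\ e^{2\eps}q\,\nu .
\end{equation}
Compare one call under $P_p$ and $Q_q$ after the same history. For $\Test$,
apply \eqref{eq:shift} to the set $\{\top\}$. The answer $\top$ is at most
$e^{2\eps}$ times as likely under $P_p$ as under $Q_q$, and $\bot$ is no more
likely.

For $\Sel$ with $n$ trials, the answer $\bot$ has probability
$(1-p)^n\le(1-q)^n$. Break ties by trial index, and let $B_{ij}(v)$ be the set
of outputs with which trial $j$ beats the output $v$ of trial $i$. Under $P_p$,
the answer lies in a set $A$ of outputs with probability
\[
\sum_{i=1}^n\int_A\ \prod_{j\ne i}\bigl(1-p\,\mu_j(B_{ij}(v))\bigr)\
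p\,\mu_i(dv).
\]
By \eqref{eq:shift}, this is at most $e^{2\eps}$ times the same expression with
$q,\nu$ in place of $p,\mu$.

Multiplying along the transcript, we collect at most $c$ factors $e^{2\eps}$.
Hence $P_p\le e^{2c\eps}Q_{e^{-\eps}p}$, and
\[
P(E)\le e^{2c\eps}\int_0^1Q_{e^{-\eps}p}(E)\,\gamma p^{\gamma-1}\,dp
=e^{(2c+\gamma)\eps}\int_0^{e^{-\eps}}Q_q(E)\,\gamma q^{\gamma-1}\,dq
\le e^{(2c+\gamma)\eps}Q(E).
\]
This proves Theorem~\ref{thm:select}. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

Part (i) is a special case of Theorem~\ref{thm:select}. Part (ii) comes from
the following inequality.

\subsubsection{Analysis of a Single Test}

\begin{lemma}\label{lem:step}
Let $\mu,\nu$ be $\eps$-close distributions on $\{\top,\bot\}$. Let
$\alpha\ge1$ satisfy $\alpha\eps\le1/6$, and put $\theta=6\alpha^2\eps^2$. Then
\[
\Ex_{w\sim\nu}\left[\left(\frac{\mu(w)}{\nu(w)}\right)^{\alpha}
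e^{-\theta\,\mathbf 1[w=\top]}\right]\le1 .
\]
\end{lemma}

\begin{proof}
Let $b=\nu(\top)$. If $b\in\{0,1\}$, then $\mu=\nu$ and the claim is immediate.
Otherwise let $e^x$ and $e^y$ be the values of $\mu/\nu$ at $\top$ and $\bot$,
so that $|x|,|y|\le\eps$. Both distributions have mass $1$, so
$b(e^x-1)+(1-b)(e^y-1)=0$. This identity implies
\begin{equation}\label{eq:two-facts}
bx+(1-b)y\le0
\qquad\text{and}\qquad
(1-b)|y|\le e^{2\eps}\,b|x|\le2b\eps .
\end{equation}
The first inequality uses $z\le e^z-1$. The second uses
$e^{-\eps}|z|\le|e^z-1|\le e^{\eps}|z|$ for $|z|\le\eps$, and $\eps\le1/6$.

Since $\theta\le\alpha\eps$, we have $|\alpha x-\theta|\le2\alpha\eps$. Now
apply $e^z\le1+z+z^2$, valid for $|z|\le1$, and then \eqref{eq:two-facts}:
\begin{align*}
be^{\alpha x-\theta}+(1-b)e^{\alpha y}
&\le1+\alpha\bigl(bx+(1-b)y\bigr)-b\theta+b(\alpha x-\theta)^2
  +(1-b)\alpha^2y^2\\
&\le1-b\theta+4b\alpha^2\eps^2+2b\alpha^2\eps^2=1. \qedhere
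\end{align*}
\end{proof}

\subsubsection{Wrap-up}

Set
\[
\alpha=2+\sqrt{\frac{\log(1/\delta)}{c\eps^2}},
\qquad
\xi=14\,\alpha c\eps^2=14\,\eps\sqrt{c\log(1/\delta)}+28\,c\eps^2 .
\]
If $\alpha\eps>1/6$, then $\xi\ge2c\eps$ and (ii) follows from (i). So assume
$\alpha\eps\le1/6$, and let $\theta=6\alpha^2\eps^2$.

Fix $p$. After any history, the laws of the next answer under $P_p$ and $Q_p$
are $\eps$-close, because mixing both with $\bot$ in the same proportion
preserves closeness. Let $R=P_p/Q_p$ be the likelihood ratio of the transcript,
and let $N\le c$ be the number of $\top$ answers. Then $R^{\alpha}e^{-\theta N}$
is a product with one nonnegative factor per call. By Lemma~\ref{lem:step},
each factor has expectation at most $1$ under $Q_p$, given the earlier answers.
Therefore
\[
\Ex_{Q_p}[R^{\alpha}]\le e^{\theta c}\,\Ex_{Q_p}[R^{\alpha}e^{-\theta N}]
\le e^{\theta c}.
\]
We always have $R\le e^{\xi}+R^{\alpha}e^{-(\alpha-1)\xi}$: the first term
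suffices when $R\le e^{\xi}$, and the second suffices otherwise. So for every
event $E$,
\[
P_p(E)=\Ex_{Q_p}[R\,\mathbf 1_E]
\le e^{\xi}Q_p(E)+e^{\theta c-(\alpha-1)\xi}
\le e^{\xi}Q_p(E)+\delta .
\]
The last step holds because $\alpha\ge2$ gives
$(\alpha-1)\xi\ge7\alpha^2c\eps^2\ge\theta c+\log(1/\delta)$. Averaging over
$p$ proves (ii), in this case even without the term $\gamma\eps$. \qed

\appendix

\section{Missing Proofs}\label{app:missing}

\subsection{Proof of Proposition~\ref{prop:lower}}

We show that the analyst can extract $c$ independent randomized responses,
whatever the value of $p$. Let the dataset be one bit $d$, and put
$u=e^{\eps}/(1+e^{\eps})$. In each round the analyst draws a fresh uniform bit
$\sigma$. It submits the $\eps$-DP test that answers $\top$ with probability
$u$ if $d=\sigma$, and with probability $1-u$ otherwise. The bits $\sigma$ are
part of the transcript. (A guarantee for the answers alone, valid for every
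fixed sequence of tests, extends to this transcript by averaging.)

Given $d$ and $p$, the rounds are independent and each yields $\top$ with
probability $p/2>0$. Conditioned on $\top$, we have $\sigma=d$ with probability
$u$. So the bits $\sigma$ of the $c$ positive rounds are independent, and each
equals $d$ with probability $u$. Call their joint law $\pi_d$. It does not
depend on $p$.

For $E=\{s\in\{0,1\}^c:\pi_0(s)>\pi_1(s)\}$, the usual Bhattacharyya estimate
gives
\[
\pi_0(\overline E)+\pi_1(E)=\sum_s\min\{\pi_0(s),\pi_1(s)\}
\le\sum_s\sqrt{\pi_0(s)\pi_1(s)}
=\bigl(2\sqrt{u(1-u)}\bigr)^c=\cosh(\eps/2)^{-c}.
\]
Privacy gives $\pi_0(E)\le e^{\xi}\pi_1(E)+\delta$. Hence
\[
\tfrac12\le1-\delta\le\pi_0(\overline E)+e^{\xi}\pi_1(E)
\le e^{\xi}\cosh(\eps/2)^{-c},
\]
and the proposition follows by taking logarithms. \qed

\subsection{Recovering the Printed Bound}

Fix $\eps,\gamma,c$ and $\delta\le1/2$, a range that contains
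$\delta<2^{-\sqrt c}$. Put
\[
G=\gamma\eps+\eps\sqrt{c\log(1/\delta)},\qquad m=c\min\{\eps,\eps^2\}.
\]
Theorem~\ref{thm:test} gives $(14G+28m,\ \delta+\Delta)$-DP, by part (ii) if
$\eps\le1$ and by part (i) if $\eps>1$.

Suppose the printed bound is true at these parameters with constant $K$. In
particular, the interaction with $\Delta=0$ is $(KG,\delta)$-DP. Since
$\log\cosh(\eps/2)=\Omega(\min\{\eps,\eps^2\})$, Proposition~\ref{prop:lower}
gives $m=O(KG+1)$. We also have $G\ge\sqrt{m\log2}$. If $m\ge1$, then
$G=\Omega(1)$, so $m=O((K+1)G)$. If $m<1$, then $m\le\sqrt m=O(G)$. In both
cases Theorem~\ref{thm:test} yields
$\bigl(O((K+1)G),\ \delta+\Delta\bigr)$-DP with an absolute implied constant,
which is the printed bound.

\end{document}
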